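# Robustness-by-Construction Synthesis with Resources: The Limits of Strong Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nayak, Neider, and Zimmermann introduced two notions of strategies for games with robust LTL (rLTL) specifications. Adaptive strategies exploit the opponent's bad moves, and strongly adaptive strategies also maximize her opportunities to make them. In their setting, neither notion costs more than classical synthesis.

We show that this fails for strongly adaptive strategies once the system must keep resource levels nonnegative. For every number $d$ of resources, deciding whether such a strategy exists is many-one equivalent to solving parity games on $d$-counter machines *with zero tests*. For the specification "always $p$", the problem is EXPSPACE-complete with one resource and binary weights, and undecidable with two resources and unit weights. For another fixed specification and two resources, it is $\Sigma^1_1$-hard and $\Pi^1_1$-hard, and there is a game that has strongly adaptive strategies but no hyperarithmetic one. In contrast, adaptive strategies remain computable, and the classical problem is decidable in polynomial time for a fixed specification, fixed $d$, and unary weights.

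## 1 Introduction

A reactive system designed for the worst case often runs in an environment that is not antagonistic, and it should profit from this. The logic rLTL [25] makes the profit measurable by assigning one of five truth values to each execution. For instance, $\boxdot p$ distinguishes whether $p$ holds always, almost always, infinitely often, at least once, or never.

On this basis, Nayak, Neider, and Zimmermann [21] proposed two notions of optimal behavior. An *adaptive* strategy enforces the best possible truth value after every history. A *strongly adaptive* strategy also steers the play toward situations in which the environment can make a bad move. Their main message is that both notions come at the doubly-exponential cost of classical LTL synthesis.

We ask how far this message extends. Many systems must also manage resources, such as a battery. The standard model attaches weights to the moves and requires their sums to stay nonnegative. Classical synthesis copes well with such constraints, because having more of a resource never hurts. The definitions of [21] apply to this model unchanged, with the same five truth values.

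It turns out that the two notions now behave very differently. Adaptive strategies still reduce to classical synthesis. Strong adaptivity, however, destroys monotonicity: a system that can afford to offer the environment another bad move *has to* do so, whereas a system with an empty battery may stop. We turn this observation into a zero test and obtain the following bounds.

| Resources | Formula | Weights | Classical problem (known) | Existence of a strongly adaptive strategy |
|---|---|---|---|---|
| 1 | $\boxdot p$ | unary | in P | PSPACE-complete |
| 1 | $\boxdot p$ | binary | in NP ∩ coNP | EXPSPACE-complete |
| 1 | part of the input | binary | in 2EXPTIME | 2EXPSPACE-complete |
| 2 | $\boxdot p$ | unary | in P | undecidable |
| 2 | another fixed formula | unary | in P | $\Sigma^1_1$-hard and $\Pi^1_1$-hard |

These lower bounds do not depend on how opportunities are ranked. They hold even if we only ask for an adaptive strategy that allows *some* bad move whenever an adaptive strategy can. Moreover, the hard instances have memoryless adaptive strategies.

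After fixing notation in Section 2, we treat adaptive strategies in Section 3. In Section 4, we give reductions in both directions between strong adaptivity and counter games. We also construct games with two resources in which strongly adaptive strategies exist but are all uncomputable. Without resources, the doubly-exponential bound of [21] for deciding existence stands, and our reduction yields an independent proof of it. The longer proofs are in the appendix.

**Related Work.** Adaptive strategies have since been studied for multi-tier $\mathrm{LTL}_f$ goals [14] and for GR(1) games [19]. Leaving the opponent room to cooperate also underlies admissible strategies [5, 15] and obliging games [11]. The algorithms in these works concern finite state spaces. We know of no earlier results on strong adaptivity under resource constraints.

Energy parity games are well understood in one dimension [10] and in several [2, 12, 13]. Some variants are undecidable, such as games in which counters can block the opponent's moves [1] and multi-dimensional average-energy games [7]. There, even determining the winner is undecidable.

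Closest to our lower bound is the work of Brice, Raskin, and van den Bogaard [8]. They prove rational verification undecidable in multiplayer non-zero-sum energy games, where a player's incentive to deviate tests a counter. Our games are zero-sum, and only the system has resources, so the test must come from the obligation to offer bad moves. We combine this test with the usual claim-and-challenge simulation of counter machines and with the loop from the nonexistence example of [21].

## 2 Preliminaries

In this section, we recall what we need about rLTL and introduce the two kinds of games that we compare.

**Robust Linear Temporal Logic.** The truth values are $0000<0001<0011<0111<1111$. An rLTL formula $\varphi$ assigns one of them to each infinite word. We use only the following facts [21, 25].

- The four bits of the value of $\boxdot p$ are the truth values of the LTL formulas $\Box p$, $\Diamond\Box p$, $\Box\Diamond p$, and $\Diamond p$. Disjunction is interpreted as maximum.
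- For every LTL formula $\chi$, there is an rLTL formula $\hat\chi$ of linear size with value $1111$ on the models of $\chi$ and $0000$ elsewhere. To obtain it, eliminate implications, dot the temporal operators, and negate twice.
- For every truth value $b$, one can construct a deterministic parity automaton $\mathcal C^b$ for the words of value at least $b$. It has $2^{2^{O(|\varphi|)}}$ states and $2^{O(|\varphi|)}$ colors.

A parity condition holds if the least color seen infinitely often is even.

**rLTL Games with Resources.** An *rLTL game with $d$ resources* is a triple $\mathcal G=(\mathcal A,w,\varphi)$. The arena $\mathcal A=(V,E,\lambda)$ is a finite labelled graph without dead ends, whose vertices are divided between Player 0 (he) and Player 1 (she). The function $w\colon E\to\mathbb Z^d$ assigns weights. We let $W\ge1$ bound their absolute values and write $e_i$ for the $i$-th unit vector.

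A *play* is an infinite path, and a *prefix* is a finite nonempty path. Both may start at any vertex. The *level* of a prefix is the sum of its weights. A path is *feasible* if the levels of all its prefixes lie in $\mathbb N^d$.

The value $\mathcal V(\rho)$ of a feasible play $\rho$ is the value of $\varphi$ on $\lambda(\rho)$. Infeasible plays have value $0000$. For $d=0$, these are the games of [21].

**Strategies.** A strategy $\sigma$ for Player 0 maps each prefix ending in one of his vertices to a successor. A *$(\sigma,\pi)$-play* starts with the prefix $\pi$, which need not be consistent with $\sigma$, and follows $\sigma$ afterwards. The strategy *enforces* $b$ from $\pi$ if all $(\sigma,\pi)$-plays have value at least $b$. The *classical problem* asks whether some strategy enforces a given value from a given vertex.

**Counter Games.** A *counter game* $\mathcal K$ with $d$ counters consists of finitely many states $Q_0\uplus Q_1$, an initial state $q_I$, a partial labelling of the states, an LTL formula $\psi$, and finitely many transitions $(q,\mathit{op},q')$. At counter values $x\in\mathbb N^d$, the operations behave as follows.

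- $\mathrm{add}(u)$, for $u\in\mathbb Z^d$, is enabled if $x+u\in\mathbb N^d$, and it adds $u$.
- $\mathrm{less}(i,m)$, for $m\geq1$, is enabled if $x_i<m$, and it changes nothing. We call such transitions *tests*. In particular, $\mathrm{less}(i,1)$ is a zero test.

Plays start in $(q_I,0)$. The owner of the current state picks an enabled transition and loses if there is none. Player 0 wins an infinite play if it visits labelled states infinitely often and the sequence of their labels satisfies $\psi$.

For $\psi=\mathit{false}$, we obtain *reachability* games, whose targets are states of Player 1 without transitions. A *parity counter game* has a parity condition in place of $\psi$. This is a special case, since LTL can express parity conditions.

We may assume that all transitions leaving $Q_1$ carry $\mathrm{add}(0)$ and lead to $Q_0$. Indeed, let Player 1 merely name a transition by moving to a fresh unlabelled state. There, Player 0 either executes the transition or wins by refuting it. He refutes $\mathrm{add}(u)$ by executing $\mathrm{less}(i,-u_i)$ for some $u_i<0$, and he refutes $\mathrm{less}(i,m)$ by executing $\mathrm{add}(-me_i)$.

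For $d=1$, operations can then be expanded into unit steps and zero tests, at a cost polynomial in the largest constant. Thus, the following known results apply.

**Theorem 1.**
1. *Parity games with one counter and unary constants are in PSPACE [24].*
2. *Reachability games with one counter are PSPACE-hard for unary constants (by the emptiness problem for one-letter alternating automata [18]) and EXPSPACE-hard for binary constants [17]. With $\psi$ part of the input, one-counter games are 2EXPSPACE-hard [26].*
3. *Two-counter machines simulate Turing machines [20]. It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a computation that visits a given state infinitely often [3].*

## 3 Adaptive Strategies

In this section, we show that resources are no obstacle to adaptivity. This follows from known results on energy games and serves as the baseline for our lower bounds.

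### 3.1 Definitions

Let $\mathrm{val}(\pi)$ be the largest value that Player 0 can enforce from $\pi$. It is the maximum of $\mathrm{val}(\pi v)$ over the successors $v$ if it is his turn, and the minimum otherwise.

**Definition 1 ([21]).** A strategy is *adaptive* if it enforces $\mathrm{val}(\pi)$ from every prefix $\pi$.

**Lemma 1.** *A strategy $\sigma$ is adaptive if and only if it satisfies the following two conditions.*

- *(A1) $\mathrm{val}(\pi\sigma(\pi))=\mathrm{val}(\pi)$ whenever $\pi$ ends in a vertex of Player 0.*
- *(A2) If a play $\rho$ eventually follows $\sigma$, and $\mathrm{val}$ is eventually equal to $b$ on its prefixes, then $\mathcal V(\rho)\ge b$.*

*Proof.* An adaptive strategy enforces $\mathrm{val}(\pi)$ from $\pi\sigma(\pi)$ as well, which gives (A1). Adaptivity at a sufficiently long prefix of $\rho$ gives (A2).

Conversely, by (A1), $\mathrm{val}$ does not decrease after $\pi$ along a $(\sigma,\pi)$-play. Hence, it stabilizes at some $b\ge\mathrm{val}(\pi)$, and (A2) applies. ∎

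### 3.2 Computing Adaptive Strategies

In an *energy parity game*, Player 0 starts with a credit in $\mathbb N^d$. He must satisfy a parity condition and keep all levels nonnegative.

**Theorem 2.** *Consider energy parity games with $n$ vertices and $k$ colors.*
1. *The winner for a given vertex and credit can be determined in time $(nW)^{2^{O(d\log(d+k))}}$, plus time polynomial in the encoding of the credit [13].*
2. *If Player 0 wins, then he wins with a finite-memory strategy [12].*
3. *For $d=1$, deciding whether he wins with some credit is in NP ∩ coNP [10].*

Item 3 extends to a given credit $c$ by a standard reduction (cf. [6]): after every move, let Player 1 return to the initial vertex with weight $c$ and color $0$. If credit $c$ suffices, Player 0 restarts his strategy after each return. Otherwise, Player 1 plays her winning strategy and returns as soon as the sum in the current round drops below $-c$. She then exhausts every credit or violates the parity condition.

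We obtain an adaptive strategy in two steps.

*Step 1.* For $b>0000$, we have $\mathrm{val}(\pi)\ge b$ if and only if $\pi$ is feasible and Player 0 wins the energy parity game on $\mathcal A\times\mathcal C^b$ from the vertex reached by $\pi$, with the level of $\pi$ as credit. Hence, $\mathrm{val}(\pi)$ is computable. By enumerating and checking finite-memory strategies, we also find a strategy $\tau_\pi$ that enforces $\mathrm{val}(\pi)$ from $\pi$.

*Step 2.* The strategy $\sigma$ stores a prefix $\pi$, initially the first vertex, and plays $\tau_\pi$. It replaces $\pi$ by the current prefix whenever $\mathrm{val}$ changes or a move of Player 0 disagrees with $\tau_\pi$. The stored strategy always enforces the current value, which gives (A1). Along a play that eventually follows $\sigma$, it is replaced only finitely often, which gives (A2).

**Theorem 3.** *Every rLTL game with resources has a computable adaptive strategy, which can be obtained effectively. For fixed $d$, one can decide whether $\mathrm{val}(\pi)\ge b$ in doubly-exponential time. If $\varphi$ is also fixed, this problem is in P for unary weights, and in NP ∩ coNP for $d=1$ and binary weights.*

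## 4 Strongly Adaptive Strategies

We now turn to strategies that seek out bad moves. We first determine how hard it is to decide their existence. Then we show that they can be uncomputable even when they exist.

### 4.1 Bad Moves and Summaries

A move of Player 1 is *bad* if it increases $\mathrm{val}$. By Borel determinacy, this agrees with the definition in [21], which refers to the values that she can enforce.

Let $\sigma$ be adaptive. The *summary* of a $(\sigma,\pi)$-play is the strictly increasing sequence of values that $\mathrm{val}$ takes along it from $\pi$ onward. Summaries are ordered lexicographically, with a strict prefix being smaller than its extensions.

A $(\sigma,\pi)$-play is *uncovered* if its summary is not a strict prefix of the summary of another $(\sigma,\pi)$-play. Let $\mathrm{smry}(\sigma,\pi)$ be the least summary of an uncovered $(\sigma,\pi)$-play. Let $\mathrm{smry}(\pi)$ be the maximum of $\mathrm{smry}(\sigma,\pi)$ over all adaptive $\sigma$.

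**Definition 2 ([21]).** An adaptive strategy $\sigma$ is *strongly adaptive* if $\mathrm{smry}(\sigma,\pi)=\mathrm{smry}(\pi)$ for every prefix $\pi$.

To make the lower bounds independent of this ranking, we add a weaker notion. We say that $\sigma$ *allows a bad move after $\pi$* if some $(\sigma,\pi)$-play contains one after $\pi$.

**Definition 3.** An adaptive strategy is *inviting* if it allows a bad move after every prefix after which some adaptive strategy does.

An adaptive strategy $\sigma$ allows a bad move after $\pi$ exactly if $\mathrm{smry}(\sigma,\pi)$ is larger than the one-element summary $(\mathrm{val}(\pi))$. Hence, strongly adaptive strategies are inviting.

**Problem 1.** Given an rLTL game with $d$ resources, decide whether Player 0 has a strongly adaptive strategy.

*Remark 1.* If plays take only two values, then the answer is always yes (cf. [5, 15]). At prefixes of the higher value, play adaptively. Elsewhere, follow a shortest path to such a prefix if there is one. In our hard instances for $\boxdot p$, at most three values are possible from each initial vertex.

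### 4.2 Motivating Example

We use two sinks throughout. The sink $H$ is a vertex labelled $p$ with a self-loop. The sink $L$ is a cycle of two vertices, exactly one of which is labelled $p$. Under $\boxdot p$, a feasible play that starts without $p$ has value $0111$ if it reaches $H$ and value $0011$ if it reaches $L$. A player *quits* by moving to $L$. All weights are zero unless stated otherwise.

Let $c$ be a vertex of Player 0 at which he can quit or move, with weight $-1$, to a vertex $r$ of Player 1. At $r$, she can quit or make a bad move to $H$. If the level at $c$ is zero, then an adaptive strategy must quit. If it is positive, then both moves enforce $0011$, but an inviting strategy must move to $r$. So, an additional unit of the resource *removes* the option to quit.

This matters when $r$ lies on a loop that must not be taken forever. Then, Player 0 has to arrive at $c$ with level exactly zero in order to leave the loop.

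### 4.3 Existence of Strongly Adaptive Strategies

**From Counter Games to rLTL Games.** Let $\mathcal K$ be a counter game in the normal form of Section 2. We first add a prelude that empties the counters. It consists of unlabelled states $s_1,\dots,s_d$ of Player 0 with the transitions
$$(s_i,\mathrm{add}(-e_i),s_i)\quad\text{and}\quad(s_i,\mathrm{less}(i,1),s_{i+1}),$$
where $s_{d+1}=q_I$. From every configuration $(s_1,x)$, the moves are forced and lead to $(q_I,0)$.

The game $\mathcal G_{\mathcal K}$ has the sinks $L$ and $H$ and the following *main vertices*. Player 0 owns his states and a vertex $c_t$ for every test $t$. Player 1 owns her states, a vertex $t$ for every transition, and a *restart vertex* $r$. The edges are as follows.

1. For each transition $t=(q,\mathit{op},q')$, there are edges $q\to t\to q'$. If $\mathit{op}=\mathrm{add}(u)$, the first edge has weight $u$.
2. If $\mathit{op}=\mathrm{less}(i,m)$, there are also edges $t\to c_t\to r$. The second edge has weight $-me_i$.
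3. Every state of Player 0 has an edge to $r$, and $r$ has an edge to $s_1$.
4. Every main vertex has an edge to $L$. Every main vertex of Player 1 also has an edge to $H$.

We use fresh propositions $p$, $\mathit{rs}$, and $\mathit{st}$. The proposition $p$ occurs only in the sinks, and $\mathit{rs}$ holds only at $r$. The labelled states of $\mathcal K$ keep their labels and additionally carry $\mathit{st}$. Let $\psi^{\mathit{st}}$ be the usual linear-size relativization of $\psi$ to the positions satisfying $\mathit{st}$. The specification is
$$\varphi_\psi=\boxdot p\vee\hat\chi,\qquad\text{where}\qquad \chi=\Diamond\bigl(\mathit{rs}\wedge\bigcirc\Box\neg\mathit{rs}\wedge\Box\Diamond\mathit{st}\wedge\psi^{\mathit{st}}\bigr).$$
Thus, $\chi$ says that there is a last restart and that the play after it satisfies the winning condition of $\mathcal K$. For $\psi=\mathit{false}$, we simply take $\varphi_\psi=\boxdot p$.

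Call a prefix *live* if it is feasible and ends in a main vertex. A live prefix with level $x$ is *exhausted* if it ends in some $c_t$, where $t$ carries $\mathrm{less}(i,m)$ and $x_i<m$.

**Lemma 2.** *In $\mathcal G_{\mathcal K}$, the memoryless strategy that always quits is adaptive. For an adaptive strategy $\sigma$, the following are equivalent.*
1. *$\sigma$ is strongly adaptive.*
2. *$\sigma$ is inviting.*
3. *$\sigma$ quits at a live prefix only if that prefix is exhausted.*

So, when Player 1 challenges a test by moving to $c_t$, Player 0 may quit if the test was enabled. Otherwise, he has to restart, and he must do so only finitely often.

**Lemma 3.** *Player 0 wins $\mathcal K$ if and only if he has a strongly adaptive strategy in $\mathcal G_{\mathcal K}$. Moreover, for every such strategy $\sigma$, some winning strategy in $\mathcal K$ is computable with $\sigma$ as an oracle.*

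**From rLTL Games to Counter Games.** The converse reduction shows that zero tests are all that strong adaptivity adds.

**Lemma 4.** *Given an rLTL game $\mathcal G=(\mathcal A,w,\varphi)$ with $d$ resources, one can construct a parity counter game with $d$ counters that Player 0 wins if and only if he has a strongly adaptive strategy in $\mathcal G$. The construction takes time $\mathrm{poly}(|\mathcal G|)\cdot2^{2^{O(|\varphi|)}}$. The counter game has $2^{O(|\varphi|)}$ colors, and its constants are bounded by $W$.*

*Remark 2.* The proof works directly from Definition 2, because the characterization of summaries by witnesses in [21, Lemma 2 of the arXiv version] fails in the following game without resources. Let $S_b$ be a sink yielding value $b$ for $\boxdot p$, and take the edges
$$u\to S_{0000},v,v'';\qquad v\to S_{0001},v';\qquad v'\to S_{0001},S_{0011};\qquad v''\to S_{0001},S_{0111}.$$
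Only $v$ belongs to Player 0. We have $\mathrm{smry}(u)=(0000,0001,0111)$, attained by the move $v\to S_{0001}$. However, $u$ has the successor $v$ with summary $(0001,0011)$. Hence, no strategy satisfies the Evading property required of a witness from $u$.

Lemmas 3 and 4 together give our main result.

**Theorem 4.** *For every $d\geq0$, Problem 1 for $d$ resources is many-one equivalent to solving parity counter games with $d$ counters.*

The reductions are efficient enough to yield tight bounds.

**Theorem 5.** *Problem 1 has the following complexity.*
1. *For $d=0$, it is 2EXPTIME-complete.*
2. *For $d=1$ and $\varphi=\boxdot p$, it is PSPACE-complete for unary weights and EXPSPACE-complete for binary weights. The upper bounds hold for every fixed formula.*
3. *For $d=1$, binary weights, and $\varphi$ part of the input, it is 2EXPSPACE-complete.*
4. *For $d=2$ and weights in $\{-1,0,1\}^2$, it is undecidable for $\boxdot p$. For some other fixed formula, it is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard.*

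*All lower bounds hold for games with a memoryless adaptive strategy. They also hold for the existence of inviting strategies.*

*Proof.* For the upper bounds, apply Lemma 4. If $d=0$, the result is a finite parity game of doubly-exponential size with exponentially many colors, which can be solved in doubly-exponential time. If $d=1$, expand the constants into unit steps and apply Theorem 1.1. In the three cases of Items 2 and 3, the expanded game has polynomial, exponential, and doubly-exponential size, respectively.

For the lower bounds, note that $\mathcal G_{\mathcal K}$ is constructed in polynomial time and introduces no larger constants. Its formula depends only on $\psi$ and is $\boxdot p$ for reachability games. So, Lemma 3 transfers the 2EXPTIME-hardness of LTL games [4], the bounds of Theorem 1.2, and the undecidability of the halting problem.

For the second part of Item 4, let $\psi_0=\Box\Diamond a\wedge\Diamond\Box\neg a'$. Consider a nondeterministic two-counter machine with a designated state $f$.

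- Give all states to Player 0, label $f$ with $\{a\}$, and label all other states with $\emptyset$. He wins if and only if some computation visits $f$ infinitely often.
- Give all states to Player 1, label $f$ with $\{a,a'\}$, and label all other states with $\{a\}$. Player 0 wins if and only if no computation visits $f$ infinitely often.

Theorem 1.3 now gives both hardness results for $\varphi_{\psi_0}$. The last two claims of the theorem follow from Lemma 2. ∎

### 4.4 Computing Strongly Adaptive Strategies

In $\mathcal G_{\mathcal K}$, the optimal summaries are easy to determine, and the difficulty lies in attaining all of them at once. One might still hope to compute a strongly adaptive strategy under the promise that one exists. This is impossible as well.

**Theorem 6.** *There are two games, each with two resources and weights in $\{-1,0,1\}^2$, that have strongly adaptive strategies and satisfy the following.*
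1. *The first game has the specification $\boxdot p$. The function $\pi\mapsto\mathrm{smry}(\pi)$ is uncomputable, and the halting problem is Turing reducible to every strongly adaptive strategy.*
2. *In the second game, no inviting strategy is hyperarithmetic. In particular, no strongly adaptive strategy is.*

## 5 Conclusion

Under resource constraints, exploiting the environment's bad moves still reduces to classical synthesis. Seeking them out has the full power of counter games with zero tests. Consequently, the results of [21] on adaptive strategies carry over to energy constraints as far as computability is concerned, while those on strongly adaptive strategies fail with two resources, even for $\boxdot p$.

We have considered deterministic strategies, as in [21], and unbounded resource levels. We leave open the exact degree of unsolvability of Problem 1 for the single formula $\boxdot p$.

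## A Proof of Lemma 2

**Values.** Consider a feasible play starting in a main vertex. It has value $0011$ if it reaches $L$ and value $0111$ if it reaches $H$. If it avoids the sinks, its value is $1111$ or $0000$, according to whether $\chi$ holds.

All plays extending a given non-live prefix have the same value. Hence, every strategy is optimal from such a prefix, and no bad move can follow it.

Every live prefix $\pi$ has $\mathrm{val}(\pi)=0011$. For the lower bound, note that all edges of Player 1 have weight zero and that there is no cycle consisting of her main vertices. So, Player 0 enforces $0011$ by quitting at his next turn. For the upper bound, note that each of his moves leads to $L$ or to a main vertex of Player 1, where she can quit.

It follows that always quitting is adaptive. It also follows that the bad moves are exactly the moves from live prefixes to $H$. The only possible summaries from a live prefix are therefore $(0011)$ and $(0011,0111)$.

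**(1) implies (2).** This was noted after Definition 3.

**(2) implies (3).** Let $\pi$ be a live prefix that is not exhausted and ends in a vertex of Player 0. Then, $\pi r$ is a live prefix. The strategy that moves to $r$ at $\pi$ and quits everywhere else is adaptive and allows a bad move after $\pi$. So, $\sigma$ must allow one as well, and it cannot quit at $\pi$.

**(3) implies (1).** Let $\pi$ be live and not exhausted. If it is Player 1's turn, she can move to $H$. Otherwise, $\sigma$ moves to one of her main vertices. The resulting prefix is feasible by (A1), and she can move to $H$ from there. In both cases, $\mathrm{smry}(\sigma,\pi)=(0011,0111)$, which is maximal.

At an exhausted prefix, every adaptive strategy quits, since the only other move is infeasible. Hence, from exhausted and non-live prefixes, all adaptive strategies have the same summary. ∎

## B Proof of Lemma 3

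By Lemma 2, the strongly adaptive strategies are the adaptive strategies satisfying its Condition 3. Because of the prelude, Player 0 wins $\mathcal K$ if and only if he wins from $(s_1,x)$, for any $x\in\mathbb N^d$.

**From winning to strong adaptivity.** Let $\tau$ be winning from all configurations $(s_1,x)$. Call a live prefix *faithful* if it contains $r$ and its part after the last $r$ describes a finite play of $\mathcal K$ from $(s_1,x)$ that is consistent with $\tau$. Here, $x$ is the level at that last $r$. Along this part, levels and counter values coincide.

We define $\sigma$ on the live prefixes of Player 0 as follows, and arbitrarily elsewhere.

- At a faithful prefix, pick the transition chosen by $\tau$. It exists and is enabled, since $\tau$ is winning.
- At an exhausted prefix, quit.
- At every other prefix, move to $r$.

This strategy satisfies Condition 3, and all these moves preserve feasibility. To show that it is adaptive, let $\rho$ be a $(\sigma,\pi)$-play for a live prefix $\pi$. Then, $\rho$ is feasible. If it reaches a sink, its value is at least $0011$.

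So, suppose that $\rho$ avoids the sinks. At the first turn of Player 0 at or after $\pi$, either the current prefix is faithful or he moves to $r$. In the latter case, the prefix is faithful once $s_1$ is reached.

From then on, Player 1 never moves to a vertex $c_t$. Indeed, the test $t$ was enabled, so the resulting prefix would be exhausted and $\sigma$ would quit. Hence, all later prefixes are faithful, and no further restart occurs. After its last restart, $\rho$ describes an infinite play consistent with $\tau$. Thus, $\rho$ satisfies $\chi$ and has value $1111$.

**From strong adaptivity to winning.** Let $\sigma$ be strongly adaptive, and consider the $(\sigma,r)$-plays. They have value at least $0011$. So, each of them is feasible and visits $r$ only finitely often.

Among their prefixes that end in $r$, some prefix $\pi$ has no proper extension of the same kind. Otherwise, an infinite chain of such extensions would form a $(\sigma,r)$-play with infinitely many restarts. Hence, no $(\sigma,\pi)$-play visits $r$ after $\pi$.

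Let $x$ be the level of $\pi$. We play $\mathcal K$ from $(s_1,x)$ by copying the moves that $\sigma$ makes after $\pi$. At a state of Player 0, the strategy $\sigma$ does not quit, by Condition 3. It does not restart either, by the choice of $\pi$. So, it picks a transition $t$, and we claim that $t$ is enabled.

- If $t$ carries $\mathrm{add}(u)$, this follows from feasibility.
- If $t$ were a disabled test, Player 1 could move to $c_t$. The resulting prefix would be live and not exhausted. So, $\sigma$ would move to $r$, contradicting the choice of $\pi$.

Hence, Player 0 never gets stuck. Every resulting infinite play of $\mathcal K$ corresponds to a $(\sigma,\pi)$-play that avoids the sinks. This play has value at least $0011$, so it satisfies $\chi$. Its last restart is at the end of $\pi$, so Player 0 wins the play of $\mathcal K$.

Finally, since $\pi$ is finite, this winning strategy is computable with $\sigma$ as an oracle. ∎

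## C Proof of Lemma 4

We encode all prefixes in a binary tree and construct a tree automaton that checks whether a strongly adaptive strategy exists. Its acceptance game will be the desired counter game. We use standard facts on alternating parity tree automata and monadic second-order logic (MSO) [16].

### The Tree

For each truth value $b$, define a color $\Omega^b(\pi)$ as follows. Let $\Omega^{0000}(\pi)=0$. For $b>0000$, let $\Omega^b(\pi)=1$ if $\pi$ is infeasible. Otherwise, let it be the color of the state that $\mathcal C^b$ reaches on $\lambda(\pi)$.

Then, $\mathcal V(\rho)\ge b$ if and only if the colors $\Omega^b$ along $\rho$ satisfy the parity condition. Let $k=2^{O(|\varphi|)}$ bound all these colors.

The infinite binary tree $T$ has one *prefix node* for each prefix $\pi$. It is labelled with the owner of the last vertex and with the five colors $\Omega^b(\pi)$. Let $v_1,\dots,v_m$ be the successors of that vertex. The left child of $\pi$ starts a chain of $m$ *auxiliary nodes*, linked by right children. The left child of the $j$-th node in this chain is $\pi v_j$.

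The root of $T$ starts a similar chain listing the prefixes of length one. All remaining nodes are *padding*. Thus, the branches of $T$ that avoid padding correspond to the plays of $\mathcal G$.

### A Closure Property

Call a set of nodes *simple* if there is an alternating parity tree automaton, constructible in time polynomial in $k$, that accepts the subtree at a node exactly if the node belongs to the set.

**Claim.** *Let $X_1,\dots,X_j$ be simple. Let $\Theta(D,X_1,\dots,X_j)$ be a fixed MSO formula that may mention node types and owners, but not colors. Let $\kappa$ assign to each node a color in $\{0,\dots,k+1\}$, computed in polynomial time from its label and its membership in $D,X_1,\dots,X_j$.*

*Then, the following set is simple: the set of nodes $y$ for which there is a set $D$ such that the subtree at $y$ satisfies $\Theta$ and all its branches satisfy the parity condition given by $\kappa$.*

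*Proof.* By Rabin's theorem [22], $\Theta$ is equivalent to a fixed nondeterministic parity tree automaton, say with colors $0,\dots,\ell$.

The conjunction of its parity condition with that of $\kappa$ is recognized by a deterministic parity word automaton of size polynomial in $k$. To see this, consider the Zielonka tree of the conjunction. Its nodes are rectangles $[i,k+1]\times[i',\ell]$. If $i$ and $i'$ are both even, a child increments one of them. Otherwise, the only possible child rounds both up to even numbers. A branch is therefore determined by the values of $i$ at which $i'$ increases, so there are at most $(k+3)^\ell$ leaves. The associated parity automaton has one state per leaf [9].

Our automaton guesses the membership of each node in $D,X_1,\dots,X_j$. It runs the product of the two automata above on the guessed labelling. It verifies each guess about a set $X_i$ by also starting the automaton for $X_i$, or its dual, at that node. ∎

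### Three Applications

In each application, $\kappa$ is $0$ on $D$ and on padding, and $k+1$ on auxiliary nodes. The successor relation between prefix nodes is MSO-definable, and hence so are strategies and plays.

*Step 1: Each set $E_b=\{\pi\mid\mathrm{val}(\pi)\ge b\}$ is simple.* Let $\Theta$ say that the root is a prefix node $\pi$ and that, for some strategy $\sigma$, the set $D$ consists of the prefix nodes that lie on no $(\sigma,\pi)$-play. Let $\kappa=\Omega^b$ on the other prefix nodes.

A branch that meets $D$ or padding sees color $0$ infinitely often. The remaining branches are the $(\sigma,\pi)$-plays. So, the branch condition says that $\sigma$ enforces $b$ from $\pi$.

*Step 2: For each summary $s$, the set $A_s=\{\pi\mid\mathrm{smry}(\sigma,\pi)=s\text{ for some adaptive }\sigma\}$ is simple.* We now encode a strategy $\sigma$ by its set of deviations
$$D=\{\pi'v\mid\pi'\text{ ends in a vertex of Player 0 and }v\ne\sigma(\pi')\}.$$
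Let $\Theta$ say that the root is a prefix node $\pi$ and that $D$ encodes a strategy $\sigma$ on its subtree that satisfies (A1) and $\mathrm{smry}(\sigma,\pi)=s$. This is a fixed formula in $D$ and the sets $E_b$. Indeed, the existence of a $(\sigma,\pi)$-play with a given summary is MSO-definable from these sets, and there are only 31 summaries.

On prefix nodes $\pi'\notin D$, let $\kappa(\pi')=\Omega^{\mathrm{val}(\pi')}(\pi')$. Plays with infinitely many deviations satisfy this parity condition. On every other play, $\mathrm{val}$ stabilizes at some $b$ by (A1), and the condition says that the play has value at least $b$. So, the branch condition is (A2) for the plays through $\pi$.

Any such strategy extends to a strategy on all prefixes by using an adaptive strategy outside the subtree. The extension satisfies (A1) and (A2), so it is adaptive by Lemma 1, and it has the same summary from $\pi$. Conversely, an adaptive strategy satisfies both conditions on the subtree. Hence, the Claim yields exactly $A_s$.

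*Step 3: Strong adaptivity.* Use the encoding and the coloring of Step 2. Let $\Theta$ say that $D$ encodes a strategy $\sigma$ that satisfies (A1) and, at every prefix node $\pi$,
$$\mathrm{smry}(\sigma,\pi)=\max\{s\mid\pi\in A_s\}.$$
By Lemma 1, the resulting automaton $\mathcal B$ accepts $T$ if and only if a strongly adaptive strategy exists. Its size is polynomial in $k$.

### The Acceptance Game

The automaton $\mathcal B$ accepts $T$ if and only if Player 0 wins the usual acceptance parity game on $\mathcal B$ and $T$. The subtree at a node of $T$ is determined by the following data:

- the type of the node and its position in a chain;
- the last vertex of the current prefix, if there is one;
- the states of the five automata $\mathcal C^b$;
- a flag recording infeasibility;
- the level, if the flag is not set.

The first four items determine the label of the node. We store them in the control state, together with the current state or transition subformula of $\mathcal B$. We store the level in the counters.

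The level changes only when the play moves from an auxiliary node to a prefix node, traversing an edge of some weight $u$. At this point, Player 0 either executes $\mathrm{add}(u)$, or he executes $\mathrm{less}(i,-u_i)$ for some $u_i<0$ and sets the flag. Some option is always enabled, and every enabled option gives the correct flag. Once the flag is set, the counters are ignored.

This is a parity counter game with the stated bounds. ∎

## D Proof of Theorem 6

### The First Game

Fix a deterministic two-counter machine $M$ for which the set
$$K=\{n\mid M\text{ halts from }(q_I,(n,0))\}$$
is $\Sigma^0_1$-complete [20]. Its operations are $\mathrm{add}(\pm e_i)$ and $\mathrm{less}(i,1)$. The halting state $h$ has no transitions. In every configuration with another state, exactly one transition is enabled.

The arena has the sinks $L$ and $H$ and a third sink $Z$. The proposition $p$ occurs only in $L$ and $H$. Player 0 owns the states other than $h$ and a vertex $c_t$ for every test $t$. Player 1 owns the transitions, the state $h$, and two vertices $\mathit{in}$ and $o$. The edges are as follows.

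- For $t=(q,\mathrm{add}(u),q')$, there are edges $q\to t\to q'$. The first has weight $u$.
- For $t=(q,\mathrm{less}(i,1),q')$, there are edges $q\to t\to c_t\to q'$. There is also an edge $c_t\to L$ of weight $-e_i$.
- Every state $q\ne h$ has an edge to $o$. Moreover, there are edges $o\to L$ and $h\to H$.
- The vertex $\mathit{in}$ has a self-loop of weight $e_1$ and edges to $q_I$ and $L$.
- Every vertex of Player 1 outside the sinks has an edge to $Z$.

As before, a prefix is *live* if it is feasible and ends outside the sinks. No bad move follows a non-live prefix.

**Values and summaries.** A live prefix ending in a vertex of Player 1 has value $0000$, because she can move to $Z$. Hence, so does every live prefix ending in a state.

Consider a live prefix with level $x$ that ends in $c_t$, where $t$ tests counter $i$. It has value $0000$ if $x_i=0$. If $x_i>0$, it has value $0011$, and every adaptive strategy moves to $L$.

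So, against an adaptive strategy, at most one bad move occurs. The possible summaries from a prefix of value $0000$ are
$$(0000)\;<\;s_L=(0000,0011)\;<\;s_H=(0000,0111).$$

Call a live prefix with level $x$ *regular*, with configuration $(q,x)$, in the following two cases:

- it ends in the state $q$;
- it ends in $t$ or $c_t$ for a transition $t$ with target $q$, and $t$ is not a test that is disabled at $x$.

From a regular prefix, a feasible play of an adaptive strategy can reach $h$ only by following the run of $M$. Indeed, a disabled addition is infeasible, and a disabled test leads to $Z$ or $L$. Thus, $s_H$ is attainable only if $M$ halts from the configuration of the prefix.

**A strongly adaptive strategy exists.** At a state, let $\sigma^*$ take the enabled transition if $M$ halts from the current configuration, and let it move to $o$ otherwise. At $c_t$, let it move to $L$ if this is feasible, and to the target of $t$ otherwise. By the analysis above, $\sigma^*$ is adaptive.

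From a regular prefix, $\sigma^*$ has summary $s_H$ if $M$ halts and $s_L$ otherwise. This is optimal in both cases.

From every other prefix, all adaptive strategies have the same summary. For live prefixes ending in $\mathit{in}$, in $o$, or in a disabled test, this summary is $s_L$, since Player 1 can immediately make a bad move to value $0011$. After the remaining prefixes, no bad move is possible. Hence, $\sigma^*$ is strongly adaptive.

**Uncomputability.** The prefix $\pi_n=\mathit{in}^{\,n+1}q_I$ has level $(n,0)$. We have $\mathrm{smry}(\pi_n)=s_H$ if $n\in K$, and $\mathrm{smry}(\pi_n)=s_L$ otherwise. So, $\mathrm{smry}$ is uncomputable.

Let $\sigma$ be any strongly adaptive strategy. Starting from $\pi_n$, follow the run of $M$ for as long as $\sigma$ does. If $n\in K$, then $\sigma$ has summary $s_H$ and follows the run all the way to $h$. If $n\notin K$, then $\sigma$ has summary $s_L$. No bad move is available along the infinite run of $M$, so $\sigma$ leaves it after finitely many steps. This procedure always terminates and decides $K$ with $\sigma$ as an oracle.

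### The Second Game

By a theorem of Kleene, there is a computable tree $U\subseteq\mathbb N^*$ that has an infinite path but no hyperarithmetic one [23, Chapter 16]. Take a nondeterministic two-counter machine that repeats the following steps. It guesses the next entry of a path, checks that the resulting sequence is in $U$, and then visits a state $f$. If the check fails, it stops.

Turn this machine into a counter game $\mathcal K$ in which Player 0 owns all states and has to visit $f$ infinitely often. We use the formula $\psi_0$, as in the proof of Theorem 5. He wins this game, and every winning strategy computes an infinite path of $U$.

By Lemma 3, the game $\mathcal G_{\mathcal K}$ has a strongly adaptive strategy. By Lemmas 2 and 3, every inviting strategy in this game computes an infinite path of $U$. So, no inviting strategy is hyperarithmetic. ∎
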